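# Over-squashing beyond Flat Bundles: The Exact Rate in Sheaf Effective Resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-squashing in graph neural networks is commonly measured by the Jacobian of one node's output with respect to another node's input. Ribeiro et al. (2026) bounded this Jacobian, for flat vector bundles, by an expression from which a sheaf effective resistance is subtracted. We prove a bound for every connected graph and every cellular sheaf with invertible restriction maps. It decays as a power of a grounded sheaf effective resistance $\mathcal R$. It involves no spectral gap, graph size, width or stalk dimension, and the only other sheaf parameter in it is the condition number $\kappa$ of the restriction maps. Its exponential rate in the depth $r$ is exact, for every $\kappa$ and every ratio $(\log\mathcal R)/r$. For orthogonal maps, flat or not, the Jacobian is at most $O(\sqrt{r/\mathcal R})$ times the Lipschitz bound of the network. For every $\kappa>1$, a suitable sheaf removes this loss, up to a factor $\mathcal R^{o(1)}$, at a depth proportional to $\log\mathcal R$. We determine the optimal constant of proportionality.

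## 1 Introduction

A message-passing network moves information one edge per layer, and an input may have little effect on outputs beyond a bottleneck. This is over-squashing (Alon and Yahav, 2021). Topping et al. (2022) quantified it through Jacobians, and Black et al. (2023) bounded these Jacobians using effective resistance. In Neural Sheaf Diffusion (NSD; Bodnar et al., 2022), propagation also depends on a learned sheaf. Ribeiro et al. (2026) therefore replaced graph resistance by sheaf resistance and proved a Jacobian bound for flat vector bundles.

A flat bundle becomes a sum of trivial sheaves after an orthogonal change of basis at each node. The diagonal, orthogonal and general sheaves used in NSD usually do not. **How strongly does sheaf effective resistance constrain the Jacobian for an arbitrary invertible sheaf?**

The usual argument replaces each block of the propagation operator by its norm. For orthogonal maps this returns the normalized adjacency matrix and forgets the sheaf. For other maps it can turn a contraction into an expanding matrix. We instead reduce the whole network to one stationary inequality, and test that inequality against weights built from an electrical potential of the sheaf.

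Our contributions are as follows.

1. We bound the Jacobian by a negative power of sheaf resistance for all invertible sheaves (Theorem 4.1).
2. We prove that the exponential rate of this bound is exact in all regimes (Theorem 5.1).
3. We compute the critical depth at which resistance stops forcing exponential attenuation (Corollary 5.1).
4. For flat bundles, we improve the bound of Ribeiro et al. for every pair of distinct nodes and every depth $r\ge1$ (Corollary 4.2).

All proofs are in Appendix A.

## 2 Background

**Notation.** The graph $G=(V,E)$ is finite, simple and connected, and $u\ne v$ are two of its nodes. We write $L_G$ for its Laplacian, $\hat A$ for its normalized adjacency matrix and $R(u,v)$ for its effective resistance. The smaller and larger of the degrees $d_u,d_v$ are $d_{\min}$ and $d_{\max}$. Linear maps carry the operator norm, and features carry the Euclidean (Frobenius) norm. We put $a_+=\max\{a,0\}$.

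**Cellular sheaves.** A sheaf $\mathcal F$ has a stalk $\mathbb R^d$ at each node and each edge. For $e=\{x,y\}$, we abbreviate the restriction map $\mathcal F_{x\unlhd e}$ to $F_{xy}$. A cochain $f=(f_x)_{x\in V}$ has coboundary $(\delta f)_e=\pm(F_{xy}f_x-F_{yx}f_y)$.

**Sheaf Laplacian.** The Laplacian $L_{\mathcal F}=\delta^\top\delta$ has diagonal blocks $D_x=\sum_{y\sim x}F_{xy}^\top F_{xy}$. Its normalization is $I-\hat A_{\mathcal F}$, where the nonzero blocks of $\hat A_{\mathcal F}$ are
$$(\hat A_{\mathcal F})_{xy}=D_x^{-1/2}F_{xy}^\top F_{yx}D_y^{-1/2},\qquad x\sim y.$$

**Classes of sheaves.** We call $\mathcal F$ **$\kappa$-conditioned** if each $F_{xy}$ is invertible and $\|F_{xy}\|\|F_{xy}^{-1}\|\le\kappa$. This does not restrict the scale of the maps. Throughout, $\gamma=\log\kappa$. The case $\kappa=1$ consists of the **conformal** sheaves, whose maps are multiples of orthogonal matrices. In a **flat bundle**, $F_{xy}=F_x$ is orthogonal and independent of $y$.

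**Over-squashing.** Ribeiro et al. use the resistance $R_{\mathcal F}(u,v)=(\mathbb 1_u-\mathbb 1_v)^\top L_{\mathcal F}^+(\mathbb 1_u-\mathbb 1_v)$, where $\mathbb 1_x$ is the all-ones vector in the stalk at $x$. For flat bundles they show that
$$R_{\mathcal F}(u,v)=dR(u,v)+2(d-M_{uv})(L_G^+)_{uv},\qquad M_{uv}=\mathbf 1^\top F_u^\top F_v\mathbf 1\in[-d,d].\tag{1}$$
Put $\tilde R=R_{\mathcal F}(u,v)/d-4((L_G^+)_{uv})_+$. In the notation of Section 3, their main result is the following.

**Theorem 2.1** (Ribeiro et al., 2026, Theorem 4.1). *Let $\mathcal F$ be a flat bundle on a non-bipartite graph, and let $\beta\ge1$. Let $\mu<1$ bound the moduli of the eigenvalues of $\hat A$ other than $1$. Then*
$$\|J\|\le(2\alpha\beta)^r\,\frac{d_{\max}}2\left(\frac2{d_{\min}}\Big(r+1+\frac{\mu^{r+1}}{1-\mu}\Big)-\tilde R\right).$$

## 3 Message Passing over General Sheaves

We study networks with $r\ge1$ layers of the form
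$$h_x^{(t+1)}=\phi_{t,x}\Big(h_x^{(t)},\ \sum_{y\sim x}(\hat A_{\mathcal F})_{xy}\,\psi_{t,y}\big(h_y^{(t)}\big)\Big),\qquad\|\nabla\phi_{t,x}\|\le\alpha,\quad\|\nabla\psi_{t,y}\|\le\beta,\tag{2}$$
where $\alpha,\beta>0$. Messages lie in $\mathbb R^{d\times c_t}$, with any number $c_t$ of channels. At an arbitrary input, we write
$$J=\frac{\partial h_u^{(r)}}{\partial h_v^{(0)}},\qquad\Gamma=\alpha\sqrt{1+\beta^2},\qquad\tau=\frac{\beta^2}{1+\beta^2}.$$

For a flat bundle, $(\hat A_{\mathcal F})_{xy}=\hat A_{xy}F_x^\top F_y$, so (2) contains the model of Theorem 2.1. An NSD layer with a given sheaf is the case $\psi(h)=W_1hW_2$ and $\phi(h,z)=h-\sigma(\psi(h)-z)$. A different sheaf in each layer is covered by taking $\mathcal F$ to be their direct sum, with $\kappa$ referring to that sum.

The first step removes the layers from the problem.

**Lemma 3.1.** *Let $S>1$ and $j=\|J\|^2/(\alpha^2(1+\beta^2S^2))^r$. There are matrices $g_x\in\mathbb R^{d\times c}$, for some $c$, such that*
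$$S^2\|g_x\|^2+j\,\mathbf 1_{x=u}\le\mathbf 1_{x=v}+\|(\hat A_{\mathcal F}g)_x\|^2\qquad\text{for all }x\in V.\tag{3}$$
*Such matrices also exist with $u$ and $v$ exchanged in (3), for the same $j$. In both cases,*
$$j+(S^2-1)\sum_x\|g_x\|^2\le1.\tag{4}$$

Letting $S\downarrow1$ gives the Lipschitz bound $\|J\|\le\Gamma^r$. We measure over-squashing against this baseline.

## 4 Grounded sheaf effective resistance

The quantity $R_{\mathcal F}(u,v)$ prescribes the direction of the current at both terminals. For this reason, no bound on $\|J\|$ can tend to zero as $R_{\mathcal F}(u,v)\to\infty$ with $\alpha,\beta,\kappa,r$ fixed.

**Example 4.1.** Let $v$ be an endpoint of a path with $n\ge3$ nodes, and let $u$ be its neighbor. Take $d=1$, $F_v=-1$ and $F_x=1$ elsewhere. Here $(L_G^+)_{uv}=(n-1)(2n-7)/(6n)$, so $R_{\mathcal F}(u,v)\to\infty$ by (1). Yet one layer achieves $|J|=\alpha\beta/\sqrt2$ for every $n$.

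We therefore ground one terminal, so that it absorbs whatever current reaches it.

**Definition 4.1.** The grounded sheaf effective resistance is
$$\mathcal R=\mathcal R_{\mathcal F}(u,v)=\frac1{\min\{C(v|u),\,C(u|v)\}},\qquad C(v|u)=\min\big\{\|\delta f\|^2:\ f_u=0,\ \|D_v^{1/2}f_v\|=1\big\}.$$

This is the minimum-energy resistance of Hansen and Ghrist (2019), normalized by the degree and with one terminal left free.

**Proposition 4.1.** *If the restriction maps are invertible, then $C(v|u)>0$ and*
$$\frac1{C(v|u)}=\max_{\|\xi\|=1}\ \min\big\{\|c\|^2:\ (\delta^\top c)_v=D_v^{1/2}\xi,\ \ (\delta^\top c)_x=0\text{ for }x\ne u,v\big\}.$$
*For a flat bundle, $\mathcal R=d_{\max}R(u,v)\ge d_{\max}\tilde R$.*

The condition number enters through the following constants. For $s\ge0$, let
$$\Lambda_s=\Lambda_s(\kappa)=\sup_{\eta\in\mathbb R,\ 0\le b\le\gamma}\ \frac{\cosh^2\big(b+s(2\gamma-\eta)\big)}{\cosh\eta\,\cosh(\eta-2b)}.\tag{5}$$

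**Proposition 4.2.** *We have $\Lambda_0=1$, $\Lambda_{1/2}=(\kappa^2+\kappa^{-2})/2$, $\Lambda_1=\kappa^4$, and $\Lambda_s=\infty$ for $s>1$. For $0\le s<1$,*
$$0\le\log\Lambda_s\le\min\Big\{4\gamma s,\ \frac{2\gamma^2s}{1-s}\Big\}.$$

We can now state the main theorem.

**Theorem 4.1.** *Let $\mathcal F$ be a $\kappa$-conditioned sheaf on a connected graph. For every network (2) and every $s\in[0,1]$,*
$$\|J\|\le5\kappa^2\Big(\alpha\sqrt{1+\beta^2\Lambda_s}\Big)^r\left(\frac{r^3}{\mathcal R_{\mathcal F}(u,v)}\right)^{s/2}.$$

A larger $s$ gives faster decay in the resistance, at the price of faster growth in the depth. Section 5 shows that this trade-off is optimal. A slightly weaker bound has a closed form.

**Corollary 4.1.** *Under the same hypotheses, if $\mathcal R\ge r^3$, then*
$$\|J\|\le5\kappa^2\,\Gamma^r\exp\Big(-\tfrac12\Big(\sqrt{\log(\mathcal R/r^3)}-\sqrt{2r}\,\log\kappa\Big)_+^2\Big).$$

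For $\kappa=1$, the factor $r^3$ can be lowered to $r$. This case includes all orthogonal sheaves, with arbitrary holonomy.

**Proposition 4.3.** *If $\mathcal F$ is conformal, then $\|J\|\le\Gamma^r\min\{1,\sqrt{e\tau r/\mathcal R}\}$.*

**Corollary 4.2.** *For a flat bundle on any connected graph,*
$$\|J\|\le\Gamma^r\min\Big\{1,\sqrt{\frac{e\tau r}{d_{\max}R(u,v)}}\Big\},$$
*and $R(u,v)$ may be replaced by $\tilde R$ when $\tilde R>0$. Whenever Theorem 2.1 applies, its right-hand side is at least $(2\alpha\beta)^r\ge2^{r/2}\Gamma^r$.*

> **Conclusion.** For fixed depth, Lipschitz constants and condition number, large grounded resistance forces a small Jacobian. Neither flatness nor orthogonality is needed.

## 5 Extremal sheaves

Fix $\alpha,\beta,\kappa$ and $\rho\ge0$. Let $\mathcal J_r(\rho)$ be the supremum of $\|J\|^2/\Gamma^{2r}$ over all graphs, $\kappa$-conditioned sheaves, node pairs with $\mathcal R\ge e^{\rho r}$, and networks (2) of depth $r$.

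**Theorem 5.1.** *For every $\kappa\ge1$ and $\rho\ge0$,*
$$\lim_{r\to\infty}\frac1r\log\mathcal J_r(\rho)=\mathcal E(\rho):=\inf_{0\le s\le1}\big[\log(1-\tau+\tau\Lambda_s)-s\rho\big].$$
*The same limit holds on restricting to path graphs, $d=3$, and linear maps $\phi_t,\psi_t$ shared by all nodes.*

Thus Theorem 4.1, optimized over $s$, is attained up to a factor $e^{o(r)}$. The point where $\mathcal E$ becomes negative is explicit.

**Corollary 5.1.** *Let $\kappa>1$. Let $\eta_*>0$ solve $\eta_*+\sinh\eta_*\cosh\eta_*=2\log\kappa$, and put $H(\kappa)=2\sinh^2\eta_*$. Then $\mathcal E(\rho)=0$ for $\rho\le\tau H(\kappa)$, and $\mathcal E(\rho)<0$ for $\rho>\tau H(\kappa)$.*

The critical depth is therefore
$$r_*=\frac{\log\mathcal R}{\tau H(\kappa)},\qquad H(\kappa)\sim2\log^2\kappa\ \ (\kappa\downarrow1),\qquad H(\kappa)\sim4\log\kappa\ \ (\kappa\to\infty).$$
At depths $r\le(1-\varepsilon)r_*$, the ratio $\|J\|/\Gamma^r$ is exponentially small in $r$ for every sheaf and network. There are also sheaves and networks with $r\le r_*$ for which it is $e^{-o(r)}$, and hence $\mathcal R^{-o(1)}$. For orthogonal sheaves at logarithmic depth, Proposition 4.3 keeps the ratio below $\mathcal R^{-1/2+o(1)}$.

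**Remark 5.1.** The rate does not rely on Definition 4.1 selecting the most resistive direction. With unrestricted $d$, the limit is unchanged if we require that *every* $f_v$ with $\|D_v^{1/2}f_v\|=1$ extend to a cochain with $f_u=0$ and $\|\delta f\|^2\le e^{-\rho r}$.

> **Conclusion.** Any fixed condition number above one lets a suitable network cross exponentially large resistance with subexponential loss. The largest possible exponent per layer is $\tau H(\kappa)$.

## 6 Related work

**Over-squashing.** The closest results are Theorem 2.1 and the bound of Black et al. (2023) from which it is derived. Ribeiro et al. also give a version for bipartite graphs. Di Giovanni et al. (2023) relate over-squashing to distance and commute time. Among sheaf models, Bamberger et al. (2025) use heat kernels of flat bundles, and Van Looy et al. (2026) obtain long-range propagation from oscillatory dynamics. We know of no earlier resistance bound on the Jacobian for general invertible sheaves.

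**Sheaf resistance.** Resistance for sheaves goes back to Hansen and Ghrist (2019). Cloninger et al. (2023) define conductance matrices for orthogonal connections through Dirichlet problems. In their setting, $C(v|u)$ is the least eigenvalue of a degree-normalized diagonal block of the conductance matrix.

**Techniques.** Lemma 3.1 stacks all intermediate states into one vector, an idea from the quantum adversary method (see Belovs and Yolcu, 2023). Testing a subsolution against a truncated weight is Agmon's method; Keller and Pogorzelski (2021) develop it for scalar operators on graphs. Proposition 4.3 uses a discrete Picone-type inequality. The lower bound uses Cramér's exponential tilting, and it creates drift with extra coordinates, much as lifted Markov chains do (Diaconis et al., 2000).

## 7 Conclusions

Grounded sheaf effective resistance controls over-squashing for all sheaves with invertible restriction maps. The worst-case exponential rate is an explicit function of depth, resistance and condition number.

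**Future work.** Our extremal sheaves have $d\ge3$, and every invertible sheaf with $d=1$ is conformal. We have not determined the exact rate for $d=2$, nor the best polynomial factor in Theorem 4.1.

**Limitations.** Restriction maps are held fixed under differentiation, so derivatives through a network that predicts them are not included. The lower bounds are explicit constructions, and we make no claim that training finds them.

## A Proofs

Put $B_{xy}=F_{xy}D_x^{-1/2}$. Then $\sum_{y\sim x}B_{xy}^\top B_{xy}=I$ and $(\hat A_{\mathcal F}g)_y=\sum_{x\sim y}B_{yx}^\top B_{xy}g_x$. Consequently,
$$\|g_x\|^2=\sum_{y\sim x}\|B_{xy}g_x\|^2,\qquad\|(\hat A_{\mathcal F}g)_y\|^2\le\sum_{x\sim y}\|B_{xy}g_x\|^2.\tag{6}$$
In particular, $\|\hat A_{\mathcal F}\|\le1$. We also use the log-convexity inequality
$$\cosh^2\tfrac{a+a'}2\le\cosh a\,\cosh a'.\tag{7}$$

### A.1 Preliminary statements

**Proof of Lemma 3.1.** Let $z=1/(\alpha^2(1+\beta^2S^2))$. Let $\xi^0$ be a unit perturbation supported at $v$ that attains $\|J\|$. Let $\xi^t$ be its image under the first $t$ linearized layers. With $g_x^t=\nabla\psi_{t,x}\,\xi_x^t$, we have
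$$\|\xi_x^{t+1}\|^2\le\alpha^2\big(\|\xi_x^t\|^2+\|(\hat A_{\mathcal F}g^t)_x\|^2\big).$$
Put $N_x=\sum_{t<r}z^t\|\xi_x^t\|^2$. Form $g_x$ by placing the matrices $z^{t/2}g_x^t$, $t<r$, side by side. Multiplying the last inequality by $z^{t+1}$ and summing gives
$$N_x-\mathbf 1_{x=v}+z^r\|\xi_x^r\|^2\le z\alpha^2\big(N_x+\|(\hat A_{\mathcal F}g)_x\|^2\big).$$
Now $1-z\alpha^2=z\alpha^2\beta^2S^2$, $\|g_x\|^2\le\beta^2N_x$ and $z^r\|\xi_u^r\|^2=j$. Hence $\alpha\sqrt z\,g$ satisfies (3).

For the exchanged version, start from a unit vector at $u$ that attains $\|J^\top\|$, and apply the transposed layers in reverse order. Write $\nabla\phi=[T_1\ T_2]$ for the relevant node and layer, and put $o_x^t=T_1^\top\xi_x^t$ and $g_x^t=T_2^\top\xi_x^t$. Then $\|o_x^t\|^2+\|g_x^t\|^2\le\alpha^2\|\xi_x^t\|^2$. Since $\hat A_{\mathcal F}$ is symmetric, $\xi_x^{t+1}=o_x^t+\nabla\psi^\top(\hat A_{\mathcal F}g^t)_x$. By Cauchy–Schwarz,
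$$\|\xi_x^{t+1}\|^2\le(1+\beta^2S^2)\big(\alpha^2\|\xi_x^t\|^2-\|g_x^t\|^2+S^{-2}\|(\hat A_{\mathcal F}g^t)_x\|^2\big).$$
Stacking and summing as before, we obtain
$$\alpha^{-2}\|g_x\|^2+z^r\|\xi_x^r\|^2\le\mathbf 1_{x=u}+(\alpha S)^{-2}\|(\hat A_{\mathcal F}g)_x\|^2.$$
So $g/(\alpha S)$ satisfies the exchanged inequality. In both cases, (4) follows by summing over $x$ and using $\|\hat A_{\mathcal F}\|\le1$. ∎

**Proof of Proposition 4.1.** Let $\delta_0$ be the restriction of $\delta$ to cochains that vanish at $u$. It is injective, because $G$ is connected and the restriction maps are invertible. Thus $C(v|u)>0$. Let $b_\xi$ equal $D_v^{1/2}\xi$ at $v$ and zero elsewhere. Then
$$\frac1{C(v|u)}=\max_{\|\xi\|=1}\max_{f\neq0}\frac{\langle b_\xi,f\rangle^2}{\|\delta_0f\|^2}=\max_{\|\xi\|=1}b_\xi^\top(\delta_0^\top\delta_0)^{-1}b_\xi=\max_{\|\xi\|=1}\min\{\|c\|^2:\delta_0^\top c=b_\xi\}.$$
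For a flat bundle, change variables to $F_xf_x$ and apply Dirichlet's principle in each coordinate. This gives $C(v|u)=1/(d_vR(u,v))$. Finally, (1) gives $\tilde R\le R(u,v)$. ∎

**Proof of Proposition 4.2.** The choice $\eta=b=0$ shows that $\Lambda_s\ge1$. Applying (7) with $a=2b-\eta$ and $a'=\eta+2s(2\gamma-\eta)$ gives
$$\Lambda_s\le\sup_\eta\frac{\cosh((1-2s)\eta+4s\gamma)}{\cosh\eta}.\tag{8}$$
Hence $\Lambda_s\le e^{4s\gamma}$ for $s\in[0,1]$, and $\Lambda_{1/2}\le\cosh2\gamma$. The latter value is attained at $\eta=0$, $b=\gamma$. Taking $b=0$ and $\eta\to-\infty$ gives $\Lambda_1=\kappa^4$, and $\Lambda_s=\infty$ for $s>1$.

For the remaining bound, use $\log\cosh a-\log\cosh\eta\le\frac12(a^2-\eta^2)_+$ in (8). For $0<s<1$,
$$\max_\eta\big[((1-2s)\eta+4s\gamma)^2-\eta^2\big]=\frac{4\gamma^2s}{1-s}.\qquad∎$$

### A.2 The upper bounds

We first replace the constraint on $b$ in (5) by a Lagrange multiplier.

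**Lemma A.1.** *For $0<s<1$ there is $\lambda\in[0,1-s]$ such that, for all real $\eta$ and $b$,*
$$\cosh^2\big(b+s(2\gamma-\eta)+2\lambda(\gamma-b)\big)\le\Lambda_s\cosh\eta\,\cosh(\eta-2b).$$

**Proof.** The convex conjugate of $\log\cosh$ is $\mathcal I(w)=\sum_{n\ge1}w^{2n}/(2n(2n-1))$ on $[-1,1]$, and $\mathcal I'=\operatorname{artanh}$. Put
$$\zeta=2b-\eta,\qquad c_1=1-2s-2\lambda,\qquad c_2=1-2\lambda.$$
For $\lambda\in[0,1-s]$, both $c_1$ and $c_2$ lie in $[-1,1]$. Twice the argument of $\cosh^2$ in the lemma is $c_1\eta+c_2\zeta+4\gamma(s+\lambda)$.

Divide the left side of the claim by $\cosh\eta\cosh\zeta$ and take logarithms. Using $\log\cosh a=\max_w(wa-\mathcal I(w))$ in the numerator, the supremum over $\eta,\zeta$ becomes $\max_{0\le w\le1}\Phi(w,\lambda)$, where
$$\Phi(w,\lambda)=4\gamma(s+\lambda)w+\mathcal I(c_1w)+\mathcal I(c_2w)-2\mathcal I(w).$$
If $\gamma=0$, then $\Phi\le0$ and we are done. Let $\gamma>0$.

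The function $\Phi$ is continuous and convex in $\lambda$. It is concave in $w$, by the power series of $\mathcal I$. By the minimax theorem it has a saddle point $(w,\lambda)\in[0,1]\times[0,1-s]$, maximizing in $w$ and minimizing in $\lambda$. It suffices to show that $\Phi(w,\lambda)\le\log\Lambda_s$ there.

We have $\partial_w\Phi>0$ at $w=0$. Since $c_2-c_1\in(0,2)$, some $|c_i|$ is less than one, so $\partial_w\Phi\to-\infty$ as $w\to1$. Thus $0<w<1$. Set
$$\eta=\operatorname{artanh}(c_1w),\qquad\zeta=\operatorname{artanh}(c_2w),\qquad b=(\eta+\zeta)/2.$$
Then $\partial_\lambda\Phi=4w(\gamma-b)$, and $b$ has the sign of $c_1+c_2=2(1-s-2\lambda)$. There are three possibilities.

- If $\lambda=1-s$, then $b<0$ and $\partial_\lambda\Phi>0$, which contradicts minimality.
- If $0<\lambda<1-s$, then $b=\gamma$.
- If $\lambda=0$, then $0<b\le\gamma$.

Hence $b\in[0,\gamma]$ and $\lambda(\gamma-b)=0$. Therefore
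$$\Phi(w,\lambda)=2w\big(b+s(2\gamma-\eta)\big)-2\mathcal I(w)-\log\cosh\eta-\log\cosh\zeta\le\log\Lambda_s.\qquad∎$$

**Proof of Theorem 4.1.** The case $s=0$ follows from $\|J\|\le\Gamma^r$. The case $s=1$ follows by letting $s\uparrow1$, since $\Lambda_s\le\Lambda_1$. So fix $0<s<1$, take $\lambda$ from Lemma A.1, and put
$$\varepsilon=1/r,\qquad S=e^\varepsilon\sqrt{\Lambda_s}>1.$$
Lemma 3.1 holds in both directions, so we may assume that $\mathcal R=1/C(v|u)$. Choose $g$ as in (3). Choose $f$ with $f_u=0$, $\|D_v^{1/2}f_v\|=1$ and $\|\delta f\|^2=1/\mathcal R$.

*Step 1: scalar quantities.* Let $k_x$ have the direction of $(\hat A_{\mathcal F}g)_x$, or any direction if that vanishes, and let $\|k_x\|^2=S^2\|g_x\|^2+j\mathbf 1_{x=u}$. The inner product of $k_x$ and $(\hat A_{\mathcal F}g)_x$ is at least the smaller of their squared norms. So (3) gives
$$\|k_x\|^2\le\mathbf 1_{x=v}+\langle k_x,(\hat A_{\mathcal F}g)_x\rangle.\tag{9}$$
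Define
$$p_{xy}=\|B_{xy}k_x\|,\qquad q_{xy}=\|B_{xy}g_x\|,\qquad a_{xy}=\|F_{xy}f_x\|,$$
$$P_x=\|D_x^{-1/2}k_x\|,\qquad Q_x=\|D_x^{-1/2}g_x\|,\qquad A_x=\|f_x\|.$$
Let $\sigma_{xy}$ be the least singular value of $F_{xy}$. Whenever the denominators are nonzero,
$$p_{xy}/P_x,\quad q_{xy}/Q_x,\quad a_{xy}/A_x\ \in\ [\sigma_{xy},\kappa\sigma_{xy}].\tag{10}$$
Squaring, summing over $y$, and using (4) and (6), we get
$$\kappa^{-1}\le\frac{SQ_x}{P_x}\le\kappa\quad(x\ne u,\ g_x\ne0),\qquad\frac{Q_v}{A_v}\le\kappa\|g_v\|\le\frac\kappa{\sqrt{S^2-1}}.\tag{11}$$

*Step 2: the weights.* Set $\omega_x=\infty$ if $f_x=0$. Set $\omega_x=0$ if $f_x\ne0$ and $g_x=0$. Otherwise set
$$\omega_x=(Q_x/A_x)^{2s}\,(SQ_x/P_x)^{2\lambda}.$$
For $M>0$ to be chosen, let $W_x=\min\{1,\omega_x/M\}^{1/(1-s)}$. Note that $W_u=1$. For an edge $e=\{x,y\}$, put
$$p_e^2=W_xp_{xy}^2+W_yp_{yx}^2,\qquad q_e^2=W_xq_{xy}^2+W_yq_{yx}^2,\qquad T_e=W_yp_{yx}q_{xy}+W_xp_{xy}q_{yx}.$$
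By (6), $\sum_ep_e^2=S^2\sum_eq_e^2+j$. Multiplying (9) by $W_x$ and summing gives $\sum_ep_e^2\le W_v+\sum_eT_e$. Together these give
$$j\le2W_v+\sum_e\big(2T_e-p_e^2-S^2q_e^2\big).\tag{12}$$
An edge with $W_x=W_y$ contributes at most zero to this sum. For the other edges, label the endpoints so that $W_x<W_y$. If $W_x=0$, then $g_x=0$ and $T_e=0$.

So assume that $0<W_x<W_y$. Then $x\ne u$, $\omega_x<M$, and $f_x,g_x,k_x$ are nonzero.

*Step 3: edges with $a_{yx}\ge e^{-\varepsilon}a_{xy}$.* Here $f_y\ne0$. Since $W_y>0$, also $g_y$ and $k_y$ are nonzero. Let $Z=\sqrt{W_y/W_x}>1$, and define real numbers $\eta,b$ by
$$q_{xy}/q_{yx}=Ze^\eta,\qquad p_{xy}/p_{yx}=Ze^{\eta-2b}.$$
Direct substitution gives
$$T_e=p_eq_e\,\frac{\cosh(b+\log Z)}{\sqrt{\cosh\eta\,\cosh(\eta-2b)}}.\tag{13}$$
By (10),
$$Z^{1-s}\le\Big(\frac{\omega_y}{\omega_x}\Big)^{1/2}\le\Big(\kappa^2\frac{q_{yx}a_{xy}}{q_{xy}a_{yx}}\Big)^s\Big(\kappa^2\frac{q_{yx}p_{xy}}{q_{xy}p_{yx}}\Big)^\lambda\le Z^{-s}e^{s(2\gamma+\varepsilon-\eta)+2\lambda(\gamma-b)}.$$
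Therefore
$$0\le\log Z\le s(2\gamma-\eta)+2\lambda(\gamma-b)+s\varepsilon.$$
The fraction in (13) is convex in $\log Z$. At the left endpoint of this interval it is at most $1$, by (7). At the right endpoint it is at most $e^{s\varepsilon}\sqrt{\Lambda_s}\le S$, by Lemma A.1. Thus $T_e\le Sp_eq_e$, and the edge contributes at most zero to (12).

*Step 4: edges with $a_{yx}<e^{-\varepsilon}a_{xy}$.* Here $\|(\delta f)_e\|\ge(1-e^{-\varepsilon})a_{xy}$. Also
$$2T_e\le W_y(p_{yx}^2+q_{xy}^2)+W_x(p_{xy}^2+q_{yx}^2)\le p_e^2+q_e^2+q_{xy}^2.$$
By (11) and $\omega_x<M$, we have $(Q_x/A_x)^{2s}\le\kappa^{2\lambda}M$. Since $s+\lambda\le1$, the contribution of the edge is at most
$$q_{xy}^2\le\kappa^2(Q_x/A_x)^2a_{xy}^2\le(\kappa^2M)^{1/s}\,\frac{\|(\delta f)_e\|^2}{(1-e^{-\varepsilon})^2}.$$

*Step 5: the choice of $M$.* Put $X=\kappa^2(S^2-1)^{-s}$ and $Y=\kappa^2((1-e^{-\varepsilon})^2\mathcal R)^{-s}$. By (11), $\omega_v\le X$. So (12) and Steps 3 and 4 give
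$$j\le2(X/M)^{1/(1-s)}+(MY)^{1/s}.$$
Taking $M=X^sY^{s-1}$ yields $j\le3XY$. Moreover,
$$(S^2-1)(1-e^{-\varepsilon})^2\ge(e^{2\varepsilon}-1)(1-e^{-\varepsilon})^2=8\sinh\varepsilon\,\sinh^2(\varepsilon/2)\ge\varepsilon^3.$$
Hence $j\le3\kappa^4(r^3/\mathcal R)^s$. Finally, $(1+\beta^2S^2)^r\le e^2(1+\beta^2\Lambda_s)^r$ and $3e^2<25$. ∎

**Proof of Corollary 4.1.** Put $a=2r\gamma^2$ and $\ell=\log(\mathcal R/r^3)$. Since $1+\beta^2\Lambda_s\le(1+\beta^2)\Lambda_s$, Theorem 4.1 and Proposition 4.2 give
$$\|J\|\le5\kappa^2\Gamma^r\exp\Big(\frac12\Big(\frac{as}{1-s}-s\ell\Big)\Big),\qquad0\le s<1.$$
If $\ell\le a$, take $s=0$. If $\ell>a>0$, take $s=1-\sqrt{a/\ell}$. If $a=0$, let $s\uparrow1$. ∎

**Proof of Proposition 4.3.** Take $S^2=1+1/M$ with $M=\tau r$. Define $g,f,q,a,Q,A$ as in the proof of Theorem 4.1. Since $\kappa=1$, we have $q_{xy}=(Q_x/A_x)a_{xy}$ whenever $f_x\ne0$.

Put $U_x=0$ if $f_x=0$. Otherwise put $U_x=\min\{1,MA_x^2/Q_x^2\}$, read as $1$ when $Q_x=0$. Then $U_u=0$, and $U_v=1$ by (11). Also $\sqrt{U_x}\,q_{xy}\le\sqrt M\,a_{xy}$, with equality when $U_x<1$.

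Multiply (3) by $1-U_x$, sum over $x$, and use (6) and $S>1$. This gives
$$j\le\sum_{\{x,y\}\in E}(U_x-U_y)(q_{xy}^2-q_{yx}^2).$$
In a positive term we may assume $U_x>U_y$ and $q_{xy}>q_{yx}$. Then $U_y<1$, and the term is at most
$$\big(\sqrt{U_x}\,q_{xy}-\sqrt{U_y}\,q_{yx}\big)^2\le M(a_{xy}-a_{yx})^2\le M\|(\delta f)_e\|^2.$$
So $j\le\tau r/\mathcal R$. To finish, note that $(\alpha^2(1+\beta^2S^2))^r=\Gamma^{2r}(1+1/r)^r\le e\,\Gamma^{2r}$. ∎

**Proof of Corollary 4.2.** The bound follows from Propositions 4.1 and 4.3. For the comparison, let $z=1_u/\sqrt{d_u}-1_v/\sqrt{d_v}\in\mathbb R^V$. It is orthogonal to the top eigenvector of $\hat A$. On a non-bipartite graph, $R(u,v)=\sum_{i\ge0}z^\top\hat A^iz$ (Black et al., 2023, Lemma 3.5).

The term $i=1$ is nonpositive, and each term is at most $\mu^i\|z\|^2\le2\mu^i/d_{\min}$. Hence
$$\tilde R\le R(u,v)\le\frac2{d_{\min}}\Big(r+\frac{\mu^{r+1}}{1-\mu}\Big).$$
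The right-hand side of Theorem 2.1 is therefore at least $(2\alpha\beta)^rd_{\max}/d_{\min}$. Finally, $2\alpha\beta\ge\sqrt2\,\Gamma$ for $\beta\ge1$. ∎

### A.3 The lower bounds

**Proof of Theorem 5.1.** Theorem 4.1 shows that the upper limit is at most $\mathcal E(\rho)$. For the converse, consider triples $(\eta,b,\theta)$ with $0\le b\le\gamma$ and $b+\theta>0$. To each triple attach
$$\Lambda=\frac{\cosh^2(b+\theta)}{\cosh\eta\,\cosh(\eta-2b)},\qquad\nu=\frac{\beta^2\Lambda}{1+\beta^2\Lambda},\qquad m=\nu\tanh(b+\theta)\in(0,1),$$
and the point
$$(\varrho,\chi)=\big(2m(2\gamma-\eta),\ \log(1-\tau+\tau\Lambda)-2\theta m\big).$$
Let $\mathcal C$ be the convex hull of these points. We realize each $(\varrho,\chi)\in\mathcal C$ by examples with
$$\log\mathcal R\ge\varrho r-O(1),\qquad\log(\|J\|^2/\Gamma^{2r})\ge\chi r-o(r).\tag{14}$$

*Step 1: the sheaf.* Write $(\varrho,\chi)$ as a convex combination of the points of $K$ triples, with weights $w_k>0$. Split $r=r_1+\dots+r_K+(K-1)$ with $r_k=w_kr+O(1)$, and put $\ell_k=\lfloor m_kr_k\rfloor$.

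Take a path made of $K$ consecutive segments, the $k$-th having $\ell_k+1$ nodes. Let $v$ be the first node and $u$ the last. Extend the path by one leaf at each end, with the identity as restriction map at the leaf. Let $\Pi$ exchange coordinates $2$ and $3$ of $\mathbb R^3$. At a node $i$ of segment $k$, set
$$F_{i,i+1}=e^{Z_k/2},\qquad F_{i,i-1}=\Pi e^{-Z_k/2},\qquad Z_k=\operatorname{diag}(\eta_k-2\gamma,\ \eta_k,\ \eta_k-2b_k).$$
These maps have condition number $\kappa$, and $D_i=2\cosh Z_k$.

Take $f$ in the first coordinate, with $\|D_v^{1/2}f_v\|=1$ and vanishing at $u$ and its leaf, such that $\delta f=0$ except on the edge entering $u$ from the left. On segment $k$ we have $\|F_{i,i+1}f_i\|=e^{\eta_k-2\gamma}\|F_{i,i-1}f_i\|$. Therefore
$$\log\mathcal R\ge\sum_k2\ell_k(2\gamma-\eta_k)-O(1),$$
which is the first half of (14).

*Step 2: the network.* Features are scalars. Phase $k$ consists of $r_k$ layers with
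$$\psi(h)=\beta h\,e_2,\qquad\phi(h,z)=\alpha\big(\sqrt{1-\nu_k}\,h+\sqrt{\nu_k}\,z_3\big).$$
For $k<K$, one more such layer follows the phase. Then $J$ is a sum of nonnegative weights over lazy walks from $v$ to $u$.

Keep only the walks that cross segment $k$ during phase $k$ without leaving it, and then use the extra layer to enter the next segment. Each extra step has a positive weight independent of $r$.

Consider one phase and drop the index $k$ from its parameters. Staying has weight $\alpha\sqrt{1-\nu}$. A step $\pm1$ has weight
$$\alpha\beta\sqrt\nu\;e_3^\top(\hat A_{\mathcal F})_{i\pm1,i}\,e_2=\frac{\alpha\beta\sqrt\nu\,e^{\pm b}}{2\sqrt{\cosh\eta\,\cosh(\eta-2b)}}.$$
Multiply the weights of the steps $\pm1$ by $e^{\pm\theta}$, and divide all three weights by $\alpha\sqrt{1+\beta^2\Lambda}$. The results are the probabilities $1-\nu$ and $\nu e^{\pm(b+\theta)}/(2\cosh(b+\theta))$ of a random walk with mean step $m$. The phase thus contributes
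$$\big(\alpha\sqrt{1+\beta^2\Lambda}\big)^{r_k}e^{-\theta\ell_k}\,\pi_k,$$
where $\pi_k$ is the probability that this walk, started at $0$, stays in $[0,\ell_k]$ for $r_k$ steps and ends at $\ell_k$.

To bound $\pi_k$, let $N=\lceil r^{3/4}\rceil$ with $r$ large. Prescribe the first $N$ steps in $\{0,1\}$, with sum $\lfloor mN\rfloor$. By Kolmogorov's inequality, the next $r_k-2N$ partial sums stay within $r^{2/3}$ of their means with probability $1-o(1)$. On this event the walk remains in the segment, and the distance left is $mN+O(r^{2/3})\in[0,N]$. Prescribe the last $N$ steps in $\{0,1\}$ to cover it. Hence $\pi_k\ge e^{-O(N)}$, which proves (14).

*Step 3: duality.* For real $a$, let $\mathcal E_0(a)=\sup\{\chi:(\varrho,\chi)\in\mathcal C,\ \varrho>a\}$. By (14), the lower limit in the theorem is at least $\mathcal E_0(\rho)$.

The function $\mathcal E_0$ is concave and nonincreasing. It is also finite. Indeed, $\chi\le0$ by (14) and $\|J\|\le\Gamma^r$, while $\varrho\to\infty$ along the triples $(\eta,0,-\eta)$ with $\eta\to-\infty$. So $\mathcal E_0$ has a supporting line at $\rho$, of some slope $-s\le0$. Letting $a\uparrow\varrho$ in the supporting inequality gives
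$$\chi+s\varrho\le\mathcal E_0(\rho)+s\rho\qquad\text{for all }(\varrho,\chi)\in\mathcal C.\tag{15}$$

In (5) we may assume $b+s(2\gamma-\eta)\ge0$. This is because replacing $\eta$ by $2b-\eta$ preserves the denominator, and the old and new arguments of the numerator have sum $2b+s(4\gamma-2b)\ge0$.

For such $\eta,b$, take $\theta=s(2\gamma-\eta)$, passing to a limit in $\theta$ if $b+\theta=0$. Then $\chi+s\varrho=\log(1-\tau+\tau\Lambda)$. Taking the supremum in (15), we obtain
$$\log(1-\tau+\tau\Lambda_s)\le\mathcal E_0(\rho)+s\rho.$$
Thus $\Lambda_s$ is finite, so $s\le1$, and $\mathcal E_0(\rho)\ge\mathcal E(\rho)$. ∎

**Proof of Corollary 5.1.** The function $2(2\gamma-\eta)\tanh\eta$ is positive only on $(0,2\gamma)$. Its derivative vanishes exactly when $2\gamma-\eta=\sinh\eta\cosh\eta$. So its maximum is $H=H(\kappa)$, attained at $\eta_*$, and $\eta_*\le\gamma$.

Taking $\eta=b=\eta_*$ in (5) and using the convexity of $\log\cosh$ gives $\log\Lambda_s\ge sH$. Hence
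$$\log(1-\tau+\tau\Lambda_s)\ge\tau\log\Lambda_s\ge s\tau H,$$
and $\mathcal E(\rho)=0$ for $\rho\le\tau H$.

For $s\le1/2$, the ratio in (8) does not decrease when $\eta$ is replaced by $|\eta|$, and it is at most $1$ for $\eta\ge2\gamma$. On $[0,2\gamma]$, Taylor's formula with $(\log\cosh)''\le1$ gives $\log\Lambda_s\le sH+8s^2\gamma^2$. Thus $\log(1-\tau+\tau\Lambda_s)\le s\tau H+O(s^2)$. Taking $s$ small shows that $\mathcal E(\rho)<0$ for $\rho>\tau H$. ∎

**Proof of Remark 5.1.** Only the lower bound needs proof. Repeat the construction with $d=2K$, and let $\Pi$ exchange the coordinates within each of $K$ pairs. Give $Z_k$ the entries $\eta_k,\ \eta_k-2b_k$ on pair $k$, and $\eta_k-2\gamma$ elsewhere. Phase $k$ uses pair $k$, so Step 2 is unchanged.

The sheaf now splits into $d$ mutually orthogonal one-dimensional sheaves. Along each of them, the factor $e^{\eta_k-2\gamma}$ of Step 1 changes on one segment only, by at most $\kappa^2$ per node. Hence every normalized $f_v$ has an extension with $f_u=0$ and
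$$-\log\|\delta f\|^2\ge\big(\varrho-4\gamma\max_kw_k\big)r-O(1).$$
Repeating triples makes $\max_kw_k$ arbitrarily small. So every point of $\mathcal C$ with $\varrho>\rho$ is still realized, and Step 3 applies as before. ∎
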